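# How to Derive Joint Alignment without Kirchhoff's Law?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang, and Zhang (2026) characterize the belief questions that can be robustly incentivized without distorting a subject's choice. When the adjacency graph is one block and its elementary cycles satisfy a length bound and a rank condition, these are exactly the questions jointly aligned with the task payoff. We give a short, self-contained proof that does not need the length bound. The key step is to use the perturbation that cancels the question asked after one action. It shows that the matrices in the definition of robustness already deliver the alignment. The same argument proves their theorem on products of one-block tasks, under the rank condition within each task. If there are only two actions, we require that neither weakly dominate the other; an example shows that the original statement needs this convention too.

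## 1. Introduction

Experimenters often ask a subject to choose an action and then to report beliefs about how the choice will turn out. Paying for accurate reports may change the choice, since some actions have outcomes that are easier to predict. Pęski and Stewart (2025, henceforth PS25) study when a single question can be incentivized without such distortion. Chen, Wang, and Zhang (2026, henceforth CWZ26) allow several questions and add a robustness requirement. Their main result, Theorem 1, gives conditions on the task under which robust incentivizability is equivalent to *joint alignment*. This means that, up to an invertible affine change of reports after each action, every question is a multiple of the task payoff plus an action-independent term.

This paper gives a simpler proof of that theorem. We keep their hypotheses that the adjacency graph is one block and that payoff differences along its elementary cycles have maximal rank. We drop their bound on cycle length, so the number of questions is unrestricted. For tasks with exactly two actions, we exclude weak dominance, as PS25 do; without this convention the statement is false (Example 1).

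The difficult part of the original proof is the construction of the change of reports. CWZ26 attach a matrix to each edge of the graph, perturb the questions to obtain full rank, pass to a limit, and integrate the edge matrices by Kirchhoff's law. We show that no construction is needed. Robustness provides invertible matrices $\mu(a)$ such that $X(a)+\mu(a)t$ is incentivizable for every $t$. For a given action $a$, choose $t$ to make the question after $a$ identically zero. The payoff from choosing $a$ is then linear in the belief, so the report after a neighboring action cannot vary among the beliefs at which both are optimal. This forces $\mu(a)^{-1}X(a)$ to change across each edge by a multiple of the payoff difference, up to constants. The rank condition then makes all these multiples equal.

Section 2 sets up the model. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 treats product graphs and small perturbations, and compares the argument with earlier work.

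## 2. Belief Elicitation Problem

A *task* $(\Theta,A,u)$ has finitely many states and actions, and a row vector of payoffs $u(a)\in\mathbb R^{\Theta}$ for each action. Beliefs $p$ are column vectors, $\mathbf 1$ is the row of ones, and
$$A(p)=\arg\max_{a\in A}u(a)p .$$

A *question profile* $X$ assigns an $m\times|\Theta|$ matrix $X(a)$ to each action. After choosing $a$, the subject sends a report $r\in\mathbb R^m$, which is truthful if $r=X(a)p$. An elicitation method is a map $V:\mathbb R^m\times A\times\Theta\to[0,1]$, and we write $V(r,a)$ for its row of state-contingent payoffs. The profile $X$ is *incentivizable* if some $V$ satisfies
$$\arg\max_{(r,a)}V(r,a)p=\{(X(a)p,\,a):a\in A(p)\}\qquad\text{for every belief }p. \tag{1}$$

Action $b$ *weakly dominates* $a$ if $u(b)\ge u(a)$ in every state and $u(b)\ne u(a)$. We maintain the following throughout, except in Example 1.

**Convention.** If $|A|=2$, neither action weakly dominates the other.

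This is implied by the standing assumption of PS25 that every action is uniquely optimal at some belief. It imposes nothing when $|A|\neq2$.

## 3. Joint Alignment: Sufficiency

**Definition 1 (Joint alignment).** $X$ is *jointly aligned* with $u$ if there are $\lambda\in\mathbb R^m$, $d\in\mathbb R^{m\times|\Theta|}$, invertible matrices $\Gamma(a)\in\mathbb R^{m\times m}$, and vectors $\kappa(a)\in\mathbb R^m$ such that
$$X(a)=\Gamma(a)\big(\lambda u(a)+d\big)+\kappa(a)\mathbf 1\qquad\text{for all }a\in A .$$

**Lemma 1.** *A jointly aligned profile is incentivizable.*

*Proof.* Put $W(a)=\lambda u(a)+d$. After action $a$, relabel the report $r$ as $s=\Gamma(a)^{-1}(r-\kappa(a))$. This is a bijection, and the truthful report becomes $s=W(a)p$. Choose $R$ with $\|W(a)p\|\le R$ for all $a$ and $p$, and choose $K>2R\|\lambda\|$.

If $\|s\|\le R$, pay
$$Ku(a)+2s^{\top}W(a)-\|s\|^2\mathbf 1 .$$
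These payments are bounded. If $\|s\|>R$, pay a constant strictly below all of them. A positive affine rescaling puts all payments in $[0,1]$ without affecting incentives.

For $\|s\|\le R$, the expected payment before rescaling can be written in two ways:
$$Ku(a)p+\|W(a)p\|^2-\|s-W(a)p\|^2\;=\;(K+2s^{\top}\lambda)\,u(a)p+2s^{\top}dp-\|s\|^2. \tag{2}$$
By the left side, maximizers exist and have $s=W(a)p$. By the right side, where $K+2s^\top\lambda>0$, they have $a\in A(p)$. All pairs with these two properties earn the same, because $u(a)p$ and $W(a)p$ are constant over $a\in A(p)$. This gives (1). ∎

## 4. Joint Alignment: Necessity

### 4.1 Robust Incentivizability

**Definition 2 (CWZ26).** $X$ is *robustly incentivizable* if there are invertible matrices $\mu(a)\in\mathbb R^{m\times m}$ such that the profile
$$X_t(a)=X(a)+\mu(a)t$$
is incentivizable for every $t\in\mathbb R^{m\times|\Theta|}$.

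**Proposition 1.** *A jointly aligned profile is robustly incentivizable.*

*Proof.* Take $\mu=\Gamma$. Then $X_t$ is jointly aligned with $d+t$ in place of $d$, and Lemma 1 applies. ∎

### 4.2 Adjacency and Cancellation

Distinct actions $a,b$ are *adjacent* if $A(p)=\{a,b\}$ for some belief $p$. The *adjacency graph* $G$ has the actions as vertices and the adjacent pairs as edges. Let
$$H_{ab}=\{h\in\mathbb R^\Theta:\ \mathbf 1h=0,\ u(a)h=u(b)h\}$$
be the space of directions in which a belief can move while preserving a tie between $a$ and $b$. The next lemma is a form of the Adjacency Lemma of PS25. We prove it directly.

**Lemma 2.** *Let $a,b$ be adjacent, with neither weakly dominating the other, and let $Y$ be incentivizable. If $h\in H_{ab}$ and $Y(a)h=0$, then $Y(b)h=0$.*

*Proof.* Take $p$ with $A(p)=\{a,b\}$. Since $u(b)-u(a)$ is zero or takes both signs, $a$ and $b$ tie at some full-support belief. Mixing a little of that belief into $p$, we may assume that $p$ has full support. For small $\varepsilon>0$, the vectors $p^\pm=p\pm\varepsilon h$ are then beliefs with $A(p^\pm)=\{a,b\}$.

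Let $V$ incentivize $Y$, and put
$$v=V(Y(a)p,\,a)-V(Y(b)p,\,b).$$
Both report–action pairs are optimal at $p$, so $vp=0$. Since $Y(a)h=0$, the first pair is also optimal at $p^+$ and $p^-$, so $vp^+\ge0$ and $vp^-\ge0$. These two numbers average to $vp=0$, so both vanish. Hence $(Y(b)p,b)$ is optimal at $p^+$, and (1) gives $Y(b)p=Y(b)p^+$. ∎

For a row vector or matrix, let a bar denote subtraction of each row's mean. Write $\Delta_a^b=\bar u(b)-\bar u(a)$.

**Proposition 2.** *Let $X$ be robustly incentivizable with matrices $\mu$, and put $Z(a)=\mu(a)^{-1}X(a)$. If $a,b$ are adjacent and neither weakly dominates the other, there is $\lambda_{ab}\in\mathbb R^m$ such that*
$$\bar Z(b)-\bar Z(a)=\lambda_{ab}\,\Delta_a^b. \tag{3}$$

*Proof.* Take $t=-Z(a)$. Then
$$X_t(a)=0,\qquad X_t(b)=\mu(b)\big(Z(b)-Z(a)\big).$$
By Lemma 2 and the invertibility of $\mu(b)$, the matrix $Z(b)-Z(a)$ vanishes on $H_{ab}$. Each of its rows is therefore a linear combination of $\mathbf 1$ and $u(b)-u(a)$. Subtracting row means gives (3). ∎

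Exchanging $a$ and $b$ changes the sign of both differences in (3). We may thus take $\lambda_{ab}=\lambda_{ba}$, and call this vector the *label* of the edge.

### 4.3 One-Block Graph

A graph is *one-block* if it is connected and has no cut-vertex, that is, no vertex whose removal disconnects it.

Orient the edges arbitrarily. A *flow* is a function on the edges, and it is *balanced* if inflow equals outflow at every vertex. Sending one unit around a cycle $C$ gives a balanced flow $x_C$, equal to $\pm1$ on $C$ and $0$ elsewhere. A *cycle basis* is a set of cycles whose flows form a basis of the balanced flows. Its members are called *elementary cycles*.

**Assumption 1 (Rank condition).** The graph has a cycle basis in which, for each elementary cycle $(a_0,\dots,a_n=a_0)$, the vectors $\Delta_{a_0}^{a_1},\dots,\Delta_{a_{n-1}}^{a_n}$ have rank $n-1$.

This is Assumption 2 of CWZ26, except that the basis need not have minimum length.

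**Lemma 3.** *Let $B$ be a one-block subgraph of $G$ satisfying Assumption 1. If (3) holds on every edge of $B$, then all edges of $B$ have the same label.*

*Proof.* The $n$ payoff differences along an elementary cycle sum to zero and have rank $n-1$. Every linear relation among them therefore has equal coefficients. Summing (3) around the cycle gives
$$\sum_{k=1}^n\lambda_{a_{k-1}a_k}\Delta_{a_{k-1}}^{a_k}=0 .$$
Each row of this equation is such a relation, so the label is constant on each elementary cycle.

For a flow $x$, let $Lx$ be the $\mathbb R^m$-valued flow $e\mapsto\lambda_e\,x(e)$. We have just shown that $Lx_C$ is balanced when $C$ is elementary. Since $L$ is linear, $Lx_C$ is balanced for every cycle $C$ of $B$.

Now let $b\ne c$ be neighbors of $a$ in $B$. As $B-a$ is connected, some cycle $C$ enters $a$ from $b$ and leaves it for $c$. Balance of $Lx_C$ at $a$ says that $\lambda_{ba}=\lambda_{ac}$. Thus edges that meet have the same label, and $B$ is connected. ∎

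**Theorem 1 (CWZ26, Theorem 1, without the length bound).** *Suppose that $G$ is one-block and satisfies Assumption 1, and that the Convention holds. For every $m\geq1$, a profile $X$ is robustly incentivizable if and only if it is jointly aligned with $u$.*

*Proof.* Sufficiency is Proposition 1. For necessity, first note that no action is weakly dominated by a neighbor. For $|A|=2$ this is the Convention. For $|A|\ge3$, suppose that $b$ weakly dominates its neighbor $a$. Then $b$ is optimal whenever $a$ is, so $b$ is the only neighbor of $a$. This makes $b$ a cut-vertex, a contradiction.

Proposition 2 therefore labels every edge, and by Lemma 3 the labels have a common value $\lambda$. (If there are no edges, take $\lambda=0$.) By (3) and connectedness, $\bar Z(a)-\lambda\bar u(a)$ is a matrix $d$ that does not depend on $a$. Restoring the row means gives
$$Z(a)=\lambda u(a)+d+k(a)\mathbf 1$$
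for some $k(a)\in\mathbb R^m$. Multiplying by $\mu(a)$ yields joint alignment with $\Gamma(a)=\mu(a)$ and $\kappa(a)=\mu(a)k(a)$. ∎

CWZ26 do not state the Convention, but their theorem requires it as well.

**Example 1.** Take three states, two actions, and one question, with
$$u(a)=(0,0,0),\quad u(b)=(0,1,1),\qquad X(a)=(0,0,1),\quad X(b)=(0,0,0).$$
Action $a$ is optimal only when the first state is certain. The graph is a single edge, so it is one-block and all assumptions on cycles hold vacuously.

With $\mu\equiv1$, we have $X_t(c)p=tp$ whenever $c\in A(p)$. Condition (1) for $X_t$ is thus the same as for the action-independent question $t$, which is incentivizable by Lemma 1. Hence $X$ is robustly incentivizable. But joint alignment and $X(b)=0$ would make $\lambda u(b)+d$ a multiple of $\mathbf 1$. Then $X(a)$ would be a combination of $u(b)$ and $\mathbf 1$, which it is not.

## 5. More General Cases

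### 5.1 One-Block Product Graph

In a *product problem*, $\Theta=\prod_i\Theta_i$, $A=\prod_iA_i$, and $u(a)=\sum_iu_i(a_i)$, where $u_i(a_i)$ depends on the state only through $\theta_i$. Let $G_i$ be the adjacency graph of task $i$. The profile $X$ is *taskwise jointly aligned* with $u$ if Definition 1 holds with $\lambda u(a)$ replaced by $\sum_i\lambda_iu_i(a_i)$, for some vectors $\lambda_i\in\mathbb R^m$.

**Theorem 2 (CWZ26, Theorem 2, without the length bound).** *In a product problem, suppose that $G$ is the Cartesian product of the $G_i$, that each $G_i$ is one-block and satisfies Assumption 1, and that the Convention holds. Then $X$ is robustly incentivizable if and only if it is taskwise jointly aligned with $u$.*

The proof is in Appendix A. CWZ26 also assume a rank condition on four-cycles that cross two tasks. The proof shows that it holds automatically.

### 5.2 Small Perturbations

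Definition 2 allows every $t$, and the perturbation in Proposition 2 need not be small. One may prefer to require robustness only against small misspecifications. The argument adapts when there are few enough questions.

**Proposition 3.** *If $m\le|\Theta|-3$, Theorems 1 and 2 remain true when Definition 2 is required only for $t$ in a neighborhood of zero.*

*Proof.* Only the proof of Proposition 2 needs to change. Since $\dim H_{ab}\ge|\Theta|-2>m$, there is a nonzero $h_0\in H_{ab}$ with $Z(a)h_0=0$. For $h\in H_{ab}$ near $h_0$, the matrix
$$t=-Z(a)hh^\top/\|h\|^2$$
is small and satisfies $X_t(a)h=0$. Lemma 2 gives
$$0=X_t(b)h=\mu(b)\big(Z(b)-Z(a)\big)h.$$
Thus $Z(b)-Z(a)$ vanishes on a nonempty open subset of $H_{ab}$, and hence on all of $H_{ab}$. Equation (3) follows as before. ∎

The length bound of CWZ26 requires elementary cycles to be shorter than $|\Theta|-m+1$. It implies $m\le|\Theta|-3$ whenever $G$ has a cycle.

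### 5.3 Comparison with CWZ26 and PS25

The proof in the February 2026 version of CWZ26 is the only earlier proof of Theorem 1 that we know. It reaches (3), their Proposition 4, in four steps:

1. It defines a matrix on each edge from a multi-question Adjacency Lemma.
2. It perturbs $X$ to obtain full rank, using the length bound, so that these matrices multiply to the identity around elementary cycles.
3. It takes limits as the perturbation vanishes.
4. It recovers a potential $\Gamma$ from a matrix version of Kirchhoff's law.

Here the single substitution $t=-Z(a)$ into Lemma 2 replaces these steps and identifies the potential as $\mu$. In addition, the balance argument in Lemma 3 replaces their lemma on the connectedness of the cycle-intersection graph, which rests on Menger's theorem.

The other ingredients have earlier sources. The single-question model, the adjacency graph, and the content of Lemma 2 are due to PS25. The averaging step in that lemma is the familiar argument that level sets of elicitable properties are convex (Lambert, Pennock, and Shoham, 2008). Summing (3) around elementary cycles, and around four-cycles in the product case, follows CWZ26. The role of cycles in graphs without cut-vertices goes back to Whitney (1932). Lemma 1 uses the quadratic score (Brier, 1950; Savage, 1971) where both papers use Becker–DeGroot–Marschak mechanisms. Keeping belief incentives weak relative to task incentives is a device that PS25 use for product problems. We do not revisit the propositions of CWZ26 on graphs with several blocks.

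## Appendix A: Proof of Theorem 2

*Sufficiency.* Repeat the proof of Lemma 1 with $W(a)=\sum_i\lambda_iu_i(a_i)+d$ and $K>2R\max_i\|\lambda_i\|$. The action-dependent part of the right side of (2) becomes
$$\sum_i(K+2s^\top\lambda_i)\,u_i(a_i)p ,$$
with every coefficient positive. It is maximized exactly when each $a_i$ is optimal in its own task, that is, when $a\in A(p)$. Again $W(a)p$ is constant on $A(p)$, so (1) holds. Robustness follows by taking $\mu=\Gamma$.

*Necessity.* If $|A|\ge3$, every vertex of $G$ has at least two neighbors: either some $G_i$ has at least three vertices and is one-block, or at least two of the $G_i$ are single edges. If distinct actions satisfied $u(b)\ge u(a)$, then $a$ could have no neighbor other than $b$. So when $|A|\ge3$, every difference $u(b)-u(a)$ with $a\neq b$ takes both signs. Together with the Convention, this shows that Proposition 2 labels every edge.

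Fix a task $i$ with at least two actions; for any other task put $\lambda_i=0$. Holding $a_{-i}$ fixed gives a copy of $G_i$ inside $G$. By Lemma 3, its edges share a label $\lambda_i(a_{-i})$.

Suppose that $a_{-i}$ and $a'_{-i}$ differ by one edge of $G_j$, where $j\ne i$. This edge and any edge of $G_i$ span a four-cycle of $G$. Let $\Delta_i$ and $\Delta_j$ be the centered payoff differences of the two edges. Summing (3) around the four-cycle gives
$$\big(\lambda_i(a_{-i})-\lambda_i(a'_{-i})\big)\Delta_i+\nu\,\Delta_j=0$$
for some $\nu\in\mathbb R^m$. Here $|A|\ge4$, so $\Delta_i$ and $\Delta_j$ are nonconstant by the first paragraph of this part. They depend on different coordinates of the state, and are therefore linearly independent. Hence $\lambda_i(a_{-i})=\lambda_i(a'_{-i})$. Since every $G_j$ is connected, $\lambda_i$ does not depend on $a_{-i}$.

By (3), the matrix $\bar Z(a)-\sum_i\lambda_i\bar u_i(a_i)$ is now unchanged across every edge of $G$, so it equals a fixed matrix $d$. Restoring row means and multiplying by $\mu(a)$ gives taskwise joint alignment. ∎
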